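# Distortion Two: A Sharp Threshold for Inverting Semi-Random Generative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a generative network may be from an isometry and still be efficiently invertible. The networks we consider alternate Gaussian matrices with arbitrary deterministic blocks, which need not be smooth or act coordinatewise. If every block has bi-Lipschitz distortion below 2, we show that a $k$-dimensional latent vector can be recovered in polynomial time from $O(k)$ linear measurements, at the optimal noise rate. The algorithm follows a sequence of progressively less smoothed versions of the network. The constant 2 cannot be improved under the standard hardness conjecture for tensor PCA: one block of distortion exactly 2 prevents any nontrivial recovery, at noise levels where the statistical error vanishes. The same threshold governs partial recovery for a fully deterministic generator with a Gaussian latent vector. Some randomness is necessary, since without it every fixed distortion above 1 can force exponentially many queries.

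## 1. Introduction

Generative networks are widely used as priors for inverse problems. A generator $G:\mathbb R^k\to\mathbb R^n$ is given, and one observes
$$y=AG(x_*)+\eta+\sigma\xi, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is a measurement matrix, $\eta$ is an arbitrary error, and $\xi$ is standard Gaussian noise. The statistical side of recovering $x_*$ is well understood (Bora et al., 2017). Efficient algorithms with global guarantees are known mainly for networks that alternate Gaussian matrices with a coordinatewise activation (Hand and Voroninski, 2018).

One would like a geometric condition that allows general nonlinearities, playing the role that restricted isometry plays in sparse recovery. Say that a map $F$ has *distortion at most $D$* if
$$\|z-z'\|\le\|F(z)-F(z')\|\le D\|z-z'\|\qquad\text{for all }z,z'.$$
The lower constant 1 is a normalization. Bounded distortion makes inversion statistically stable. However, the algorithmic results that use it also assume smoothness, together with small curvature or equal input and output dimensions. To our knowledge, it has been open whether a dimension-free bound on distortion can replace these assumptions, and how large that bound may be.

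We answer this question when the nonlinear maps receive random inputs. Our main model is
$$G(x)=F_d\big(W_d\,F_{d-1}(\cdots F_1(W_1x)\cdots)\big), \tag{1.2}$$
where the $W_i$ are Gaussian matrices and the blocks $F_i$ are arbitrary fixed maps. A block may itself be a network of any size, with any weights and biases. The critical distortion of a block turns out to be exactly 2.

The upper bound rests on one inequality. If $F$ has distortion $D$, then its Jacobian, averaged over any spherical Gaussian, has mean squared singular value at least $(4-D^2)/3$. Below distortion 2, therefore, smoothing cannot erase the linear part of $F$, at any location or scale. Our algorithm starts from a heavily smoothed network and uses its linear part to halve the error. It then halves the smoothing and repeats. The Gaussian matrices ensure that the remaining error always looks like the noise used for smoothing. At distortion 2 the linear part can vanish. The map $z\mapsto z^{\otimes3}/\|z\|^2$ is an example, and inverting it in noise is tensor PCA.

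## 2. Background and Previous Results

Bora et al. (2017) show that a global minimizer of $\|y-AG(x)\|$ is an accurate reconstruction once $m$ is roughly proportional to $k$. Finding such a minimizer is NP-hard for general ReLU networks (Lei et al., 2019), and takes exponential time under fine-grained hypotheses (Keles and Hegde, 2023).

Hand and Voroninski (2018) analyze the least squares landscape for (1.2) when every $F_i$ is the coordinatewise ReLU and the layers expand. Huang et al. (2021) give a convergent algorithm, and Daskalakis et al. (2020) and Cocola (2022) weaken the width requirements. Cocola lists biases and non-Gaussian weights as open directions. These analyses use an explicit formula for the way a ReLU layer changes angles, which has no counterpart for a general block.

For deterministic generators, Shah and Hegde (2018) assume an oracle that projects onto the range of $G$. Latorre et al. (2019) point out the lack of an analysis in terms of the geometry of $G$. They provide one for smooth generators of bounded distortion, with explicit rates when the curvature is small. Pareek and Risteski (2021) construct small encoders for smooth bi-Lipschitz bijections, and show that non-invertible generators can require very large encoders.

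When $d=1$, the model (1.2) also describes Gaussian measurements passed through a nonlinear channel. For coordinatewise channels, Plan and Vershynin (2016) treat the first Hermite component as signal and the remainder as noise. We use the same decomposition for channels that mix their coordinates arbitrarily. Updating a Gaussian description of the pre-activations is the idea behind generalized approximate message passing (Rangan, 2011). Warm-starting through a sequence of objectives appears in graduated optimization (Hazan et al., 2016), and Song et al. (2019) use it for inversion along a sequence of training checkpoints. Our basic inequality compares short and long distances in a spectral expansion, a method from metric embedding theory (Enflo, 1969; Khot and Naor, 2006).

Our lower bound is a reduction from *tensor PCA* (Montanari and Richard, 2014). There one observes
$$Y=\lambda\,\theta^{\otimes3}+Z, \tag{2.1}$$
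where $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $Z$ has independent $\mathcal N(0,1)$ entries. Recovery is statistically possible for $\lambda\gg k^{1/2}$, and polynomial-time algorithms are known from about $\lambda=k^{3/4}$ (Hopkins et al., 2015). The *tensor PCA conjecture* states that if $\lambda\le k^{3/4-\omega}$ for a fixed $\omega>0$, then no polynomial-time algorithm attains constant overlap with $\theta$ with constant probability. Sum-of-squares and low-degree lower bounds support it (Hopkins et al., 2017; Kunisky et al., 2019).

## 3. Theoretical Results

We consider networks of the form (1.2), with $W_i\in\mathbb R^{N_i\times n_{i-1}}$ and $F_i:\mathbb R^{N_i}\to\mathbb R^{n_i}$. The number of blocks $d$ and a margin $\varepsilon\in(0,1/3)$ are fixed. We write $z_+$ for the coordinatewise ReLU.

**Assumption 3.1.**

1. The dimensions satisfy $2\le k=n_0\le N_1\le n_1\le\dots\le N_d\le n_d=n$. The matrices $W_i$ are independent, with independent $\mathcal N(0,1/N_i)$ entries.
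2. Each $F_i$ is deterministic. Either it has distortion at most $2-\varepsilon$, or $F_i(z)=\tilde F_i(z_+)$ where $\tilde F_i$ has distortion at most $\sqrt2-\varepsilon$.

The second type of block is included so that ordinary random ReLU networks are a special case. The restriction applies to each block separately, so the distortion of $G$ may be much larger than 2.

Put $N=N_1$ and write $G(x)=\Phi(W_1x)$. For $u\sim\mathcal N(0,I_N/N)$, a center $p\in\mathbb R^N$ and a scale $s>0$, define
$$J_s\Phi(p)=\mathbb E\,\nabla\Phi(p+su),\qquad \beta(\Phi;p,s)=\frac1N\|J_s\Phi(p)\|_F^2. \tag{3.1}$$
Thus $J_s\Phi$ is the Jacobian of the network smoothed at scale $s$. We use the same notation for any Lipschitz map, with $N$ its input dimension. Such a map is differentiable almost everywhere, and Gaussian integration by parts gives
$$\mathbb E\big[\Phi(p+su)\,u^\top\big]=\frac sN\,J_s\Phi(p). \tag{3.2}$$

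Suppose $\|x_*\|\le R$. Let $r_t=2^{-t}R$, and let $L_t$ be the lattice $(\delta r_t/\sqrt k)\mathbb Z^k$, where $1/\delta\ge2$ is an integer. In each round, the algorithm guesses the component of the error along the current iterate and the length of the remaining component. The smoothed Jacobian supplies the direction of the latter.

> **Algorithm 1.** Inversion by decreasing smoothing
>
> **Input:** $y,A,W_1,\Phi$, and parameters $R,T,\delta,B$.
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $r=r_t$, $w=x_t/\|x_t\|$ and $\Pi=I-ww^\top$. Draw independent $u_1,\dots,u_B\sim\mathcal N(0,I_N/N)$.
> 2. For all $\alpha,s\in\delta r\mathbb Z$ with $|\alpha|\le r$ and $0<s\le r$, compute
> $$\bar x=x_t+\alpha w,\qquad \hat J=\frac1B\sum_{j=1}^B\nabla\Phi(W_1\bar x+su_j),\qquad h=\Pi W_1^\top\hat J^\top A^\top\big(y-AG(\bar x)\big).$$
> Record as a candidate the point of $L_{t+1}$ nearest to $\bar x+sh/\|h\|$.
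> 3. Let $x_{t+1}$ be the candidate $x$ with the smallest $\|y-AG(x)\|$.
>
> **Output:** $x_T$. (The normalization of the zero vector is taken to be zero.)

Our first result shows that the error halves in each round until it reaches the noise level. The matrices $W_i$ and $A$, the noise $\xi$, and the samples drawn by the algorithm are mutually independent.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. There are constants $\delta,C>0$, depending only on $d$ and $\varepsilon$, with the following property. Fix $x_*$ with $\|x_*\|\le R$, an integer $T\ge1$, and $\zeta\in(0,1/2)$. Let $K=k+\log(T/\zeta)$. If*

1. *$N\ge CK$ and $B\ge CK$, and*
2. *either $A=I$, or $A$ has independent $\mathcal N(0,1/m)$ entries with $m\ge CK$,*

*then with probability at least $1-\zeta$, for every $\eta$ in (1.1), Algorithm 1 satisfies*
$$\|x_T-x_*\|\le2^{-T}R+C\big(\|\eta\|+\sigma\sqrt K\big).$$

The proof is given in Section 4. With $B=\lceil CK\rceil$, the algorithm uses $O(TK)$ evaluations and vector-Jacobian products of $\Phi$. The number of measurements does not depend on the size or internal depth of the blocks. The orders $m\asymp k$ and $\sigma\sqrt k$ are optimal already when the blocks are identity maps. Because the dependence on $\zeta$ is logarithmic, a union bound also allows the blocks to be selected, after the $W_i$ are seen, from a fixed list of $e^K$ choices.

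Our second result shows that the constant 2 is sharp. Define
$$F_\circ(z)=\frac2{\sqrt3}\,\frac{z^{\otimes3}}{\|z\|^2},\qquad F_\circ(0)=0.$$
Say that an estimator *weakly recovers* a vector if, for some constant $c>0$, the absolute cosine of the angle between them is at least $c$ with probability at least $c$.

**Theorem 3.3.** *The map $F_\circ$ has distortion at most 2. Let $G(x)=F_\circ(Wx)$, where either $W=I_k$, or $W\in\mathbb R^{N\times k}$ has independent $\mathcal N(0,1/N)$ entries and $k\le N\le k^{O(1)}$. Fix $\omega\in(0,1/4)$, and let*
$$x_*\sim\mathcal N(0,I_k/k),\qquad y=G(x_*)+\sigma\xi,\qquad\sigma=k^{-3/4+\omega}.$$
*If a polynomial-time algorithm weakly recovers $x_*$ from $(W,y)$, then a polynomial-time algorithm weakly recovers $\theta$ in (2.1) with $\lambda=400k^{3/4-\omega}$. In that case the tensor PCA conjecture is false.*

At this noise level $\sigma\sqrt k\to0$. For Gaussian $W$ with $N\ge Ck$, Theorem 3.2 thus gives vanishing error for every block of distortion $2-\varepsilon$. At distortion 2, under the conjecture, even constant correlation is out of reach.

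*Proof.* Let $z,z'$ have norms $a,b$ and cosine $\rho$. Then
$$\|z-z'\|^2=(a-b)^2+2ab(1-\rho),$$
$$\tfrac34\|F_\circ(z)-F_\circ(z')\|^2=(a-b)^2+2ab(1-\rho)(1+\rho+\rho^2).$$
Since $\frac34\le1+\rho+\rho^2\le3$ on $[-1,1]$, the distortion is at most 2.

Now let $Y$ be given by (2.1) with $\lambda=400/\sigma$. Draw an independent copy $Z'$ of $Z$ and set $Y_\pm=(Y\pm Z')/\sqrt2$. Given $\theta$, these are independent instances with signal strength $\lambda'=\lambda/\sqrt2>270/\sigma$. Draw $W$. For the analysis, let $\varrho$ be the norm of an independent $\mathcal N(0,I_k/k)$ vector. Then $x_*=\varrho\theta$ has the required law, and
$$G(x_*)=a_*(W\theta)^{\otimes3},\qquad a_*=\frac{2\varrho}{\sqrt3\,\|W\theta\|^2}.$$
With probability $1-o(1)$ we have $\|W\|\le3$, $\|W\theta\|\ge1/2$ and $\varrho\le2$, and hence $a_*\le10$. We work on this event.

For each $a\in[0,10]\cap(\sigma/k)\mathbb Z$, form
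$$y_a=\frac a{\lambda'}W^{\otimes3}Y_++Z_a,\qquad Z_a\sim\mathcal N\Big(0,\ \sigma^2I-\frac{a^2}{\lambda'^2}(WW^\top)^{\otimes3}\Big).$$
The covariance is positive semidefinite because $a\|W\|^3/\lambda'\le\sigma$. Given $(\theta,\varrho,W)$, the law of $y_a$ is $\mathcal N(a(W\theta)^{\otimes3},\sigma^2I)$. For the grid point nearest $a_*$, its mean is within $27\sigma/k$ of $G(x_*)$. Its law is therefore within total variation distance $O(1/k)$ of the law of $y$.

Run the assumed algorithm on every $(W,y_a)$ and normalize the outputs. This produces a list of polynomial length. With probability at least $c-o(1)$, it contains a unit vector $v$ with $|\langle v,\theta\rangle|\ge c$. Return the member of the list that maximizes $|\langle Y_-,v^{\otimes3}\rangle|$. The list is independent of the noise in $Y_-$, so with probability $1-o(1)$ all its members satisfy
$$\langle Y_-,v^{\otimes3}\rangle=\lambda'\langle v,\theta\rangle^3+O(\sqrt{\log k}).$$
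The returned vector then has absolute overlap at least $c-o(1)$ with $\theta$. ∎

Our third result removes the Gaussian matrices. The generator is arbitrary, and the target is one of its own samples.

**Theorem 3.4.** *Let $G:\mathbb R^k\to\mathbb R^n$ have distortion at most $D<2$. Let $x_*\sim\mathcal N(0,I_k/k)$ and $y=G(x_*)+\sigma\xi$. Set $\kappa=(D^2+k\sigma^2)^{-1}$ and*
$$\hat x=\frac\kappa B\sum_{j=1}^B\nabla G(u_j)^\top\big(y-G(u_j')\big),$$
*where the $u_j,u_j'$ are independent $\mathcal N(0,I_k/k)$ vectors. Then*
$$\mathbb E\|\hat x-x_*\|^2\le1-\frac{4-D^2}{3(D^2+k\sigma^2)}+\frac2B.$$

As $k\sigma^2\to0$ and $B\to\infty$, the bound tends to $\frac43(1-D^{-2})$. This is zero at $D=1$ and reaches the trivial value 1 exactly at $D=2$. Together with the case $W=I_k$ of Theorem 3.3, it places the threshold for weak recovery at 2 for deterministic generators as well.

*Proof.* Let $J=J_1G(0)$, $\mu=\mathbb Ey$ and $\beta=\|J\|_F^2/k$. Lemma 4.1 below gives $\beta\ge(4-D^2)/3$. By (3.2), $\mathbb E\langle x_*,J^\top(y-\mu)\rangle=\beta$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(y)\preceq(D^2/k+\sigma^2)I$, so $\mathbb E\|J^\top(y-\mu)\|^2\le\beta/\kappa$. Hence
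$$\mathbb E\|\kappa J^\top(y-\mu)-x_*\|^2\le1-\kappa\beta.$$
Given $(x_*,y)$, the estimator $\hat x$ has mean $\kappa J^\top(y-\mu)$. Its expected conditional variance is at most
$$\frac{\kappa^2}B\,\mathbb E\big\|\nabla G(u_1)^\top(y-G(u_1'))\big\|^2\le\frac{\kappa^2}B\,(2D^4+D^2k\sigma^2)\le\frac2B.$$
Adding the two bounds proves the theorem. ∎

## 4. Proof of Theorem 3.2

For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_{L^q}$ is the $q$th moment norm. Constants $C,c>0$ may depend on $d$ and $\varepsilon$, and may differ between occurrences.

We use standard concentration bounds (Vershynin, 2018). In particular, $\|W_i\|\le3$ with probability at least $1-e^{-N_i/2}$. We also use the following form of the Maurey–Pisier inequality (Pisier, 1986). For a locally Lipschitz function $f$ of a standard Gaussian vector, and $q\ge1$,
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q}. \tag{4.1}$$
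Moment bounds are converted to tail bounds by $\mathbb P(|X|>e\|X\|_{L^q})\le e^{-q}$.

The first lemma is the source of the constant 2.

**Lemma 4.1.** *Let $H:\mathbb R^N\to\mathbb R^n$ be Lipschitz. Let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E\,g'g^\top=-\frac12I$. Then*
$$3\,\|\mathbb E\nabla H(g)\|_F^2\ \ge\ \tfrac43\,\mathbb E\|H(g)-H(g')\|^2-\mathbb E\|\nabla H(g)\|_F^2. \tag{4.2}$$
*In particular, if $F$ has distortion at most $D$, then $\beta(F;p,s)\ge(4-D^2)/3$ for all $p$ and all $s>0$.*

*Proof.* Let $a_\ell$ be the squared $L^2$ norm of the degree-$\ell$ Hermite component of $H$. Then
$$\|\mathbb E\nabla H\|_F^2=a_1,\qquad\mathbb E\|\nabla H\|_F^2=\sum_{\ell\ge1}\ell a_\ell,\qquad\mathbb E\|H(g)-H(g')\|^2=2\sum_{\ell\ge1}\big(1-(-\tfrac12)^\ell\big)a_\ell.$$
The coefficient of $a_\ell$ on the right side of (4.2) is $\frac83(1-(-\frac12)^\ell)-\ell$. It equals 3 for $\ell=1$, vanishes for $\ell=2,3$, and is negative for $\ell\ge4$. This proves (4.2).

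For the second claim, take $H(g)=(\sqrt N/s)\,F(p+sg/\sqrt N)$. Then $\mathbb E\nabla H=J_sF(p)$ and $\|\nabla H\|_F^2\le D^2N$. Also $\mathbb E\|H(g)-H(g')\|^2\ge\mathbb E\|g-g'\|^2=3N$. Substituting into (4.2) gives the claim. ∎

Call a block *admissible* if it satisfies part 2 of Assumption 3.1. Admissible blocks are 2-Lipschitz. Set $\gamma=\varepsilon/6$.

**Lemma 4.2.** *Let $F$ be an admissible block on $\mathbb R^N$, and let $W$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries. Fix vectors $a,a'$ and $s>0$. With probability at least $1-Ce^{-cN}$,*

*(a) $\|F(Wa)-F(Wa')\|\ge\frac14\|a-a'\|$, and*

*(b) $\beta(F;Wa,s)\ge\gamma$.*

*Proof.* If a pair of real random variables $(X,X')$ has the same law as $(-X,-X')$, then
$$\mathbb E(X_+-X'_+)^2\ge\tfrac14\mathbb E(X-X')^2. \tag{4.3}$$
This follows from $X=X_+-(-X)_+$ and the triangle inequality in $L^2$.

For (a), both types of block satisfy $\|F(Wa)-F(Wa')\|^2\ge\|(Wa)_+-(Wa')_+\|^2$. By (4.3), the right side has mean at least $\|a-a'\|^2/4$. It is a sum of $N$ independent terms, each bounded by the square of a $\mathcal N(0,\|a-a'\|^2/N)$ variable. Bernstein's inequality gives (a).

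For blocks of the first type, (b) follows from Lemma 4.1. For the second type, let $D=\sqrt2-\varepsilon$ and $\tilde p=\sqrt N\,Wa/s$. Define
$$\phi_1(t)=\mathbb E\big((t+g_1)_+-(t+g_1')_+\big)^2\in[0,3],\qquad\phi_2(t)=\mathbb P(t+g_1>0).$$
Apply (4.2) to the rescaled map $H$ from the previous proof, with $p=Wa$. The $i$th column of $\nabla H$ has norm at most $D$, and it vanishes when $\tilde p_i+g_i<0$. Therefore
$$3\beta(F;Wa,s)\ge\frac1N\sum_{i=1}^N\Big(\tfrac43\phi_1(\tilde p_i)-D^2\phi_2(\tilde p_i)\Big).$$
The $\tilde p_i$ are independent and symmetric. Thus $\mathbb E\phi_2(\tilde p_i)=1/2$, and (4.3) gives $\mathbb E\phi_1(\tilde p_i)\ge3/4$. The summands are bounded and have mean at least $1-D^2/2\ge\varepsilon$. Hoeffding's inequality gives (b). ∎

The next lemma shows that the smoothed Jacobian detects a displacement that has passed through a Gaussian matrix.

**Lemma 4.3.** *Let $\Psi$ be a $\Lambda$-Lipschitz map on $\mathbb R^N$. Fix $p$ and vectors $a,v$ with $\|v\|=s>0$. Write $J=J_s\Psi(p)$ and $\beta=\beta(\Psi;p,s)$. For $W$ as in Lemma 4.2, let*
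$$Q=\big\langle JWa,\ \Psi(p+Wv)-\Psi(p)\big\rangle.$$
*Then for $1\le q\le N$,*
$$\big\|Q-\beta\langle a,v\rangle\big\|_{L^q}\le C\Lambda^2\|a\|\,s\sqrt{q/N}.$$

*Proof.* Write $Wv=su$, so that $u\sim\mathcal N(0,I_N/N)$ and $\mathbb E[Wa\mid u]=\langle a,v\rangle u/s$. By (3.2), $\mathbb EQ=\beta\langle a,v\rangle$. Since $\|J\|\le\Lambda$,
$$\|\nabla_WQ\|_F\le\Lambda^2\big(\|a\|\,\|Wv\|+s\,\|Wa\|\big).$$
For $q\le N$, the right side has $L^q$ norm at most $C\Lambda^2\|a\|s$. Now apply (4.1) to the standard Gaussian matrix $\sqrt N\,W$. ∎

It follows that a nonvanishing linear part survives composition with further blocks.

**Lemma 4.4.** *Let $\Psi:\mathbb R^N\to\mathbb R^{n'}$ be $\Lambda$-Lipschitz, with $\beta(\Psi;p,s)\ge b>0$. Let $F$ be an admissible block on $\mathbb R^{N'}$, where $N'\ge\max(N,n')$. Let $W\in\mathbb R^{N'\times n'}$ have independent $\mathcal N(0,1/N')$ entries, and put $\Psi'=F\circ W\circ\Psi$. If $N\ge C$, then with probability at least $1-Ce^{-cN}$,*
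$$\|W\|\le3\qquad\text{and}\qquad\beta(\Psi';p,s)\ge\Big(\frac{\gamma b}{24\Lambda}\Big)^2.$$
*Here $C,c$ depend only on $\varepsilon,\Lambda,b$.*

*Proof.* Let $u\sim\mathcal N(0,I_N/N)$ be independent of $W$, and set
$$\mu=\mathbb E\Psi(p+su),\qquad f=\Psi(p+su)-\mu,\qquad J=J_s\Psi(p).$$
Let $P$ be the orthogonal projection onto $\mu^\perp$, and let $s'=\mathbb E\|Pf\|$. The Poincaré inequality gives $s'\le\Lambda s$. It also bounds both $\mathbb E\|f-Pf\|^2$ and $\operatorname{Var}\|Pf\|$ by $\Lambda^2s^2/N$.

Let $v=v(u)$ be $Pf$ rescaled to have length $s'$. When $Pf=0$, take a fixed vector of that length in $\mu^\perp$. Then
$$\big(\mathbb E\|f-v\|^2\big)^{1/2}\le2\Lambda s/\sqrt N. \tag{4.4}$$
Put $a=a(u)=PJu$, so that $\mathbb E\|a\|^2\le\Lambda^2$. By (3.2), $\mathbb E\langle Ju,f\rangle\ge bs$. Hence, for $N\ge C$,
$$\mathbb E\langle a,v\rangle=\mathbb E\langle Ju,v\rangle\ge bs-2\Lambda^2s/\sqrt N\ge\tfrac34bs.$$
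In particular $s'>0$.

Condition on $p'=W\mu$. This leaves the law of $W$ on $\mu^\perp$ unchanged. By Lemma 4.2(b), outside an event of probability $Ce^{-cN}$ we have $\beta':=\beta(F;p',s')\ge\gamma$. Let $J'=J_{s'}F(p')$ and
$$\bar Q=\mathbb E_u\big\langle J'Wa,\ F(p'+Wv)-F(p')\big\rangle.$$
Apply Lemma 4.3 for each $u$, and then Minkowski's integral inequality. This gives
$$\big\|\bar Q-\beta'\,\mathbb E_u\langle a,v\rangle\big\|_{L^q}\le C\Lambda^2s\sqrt{q/N'}.$$
Taking $q=cN'$ with $c$ small, we obtain $\bar Q\ge\gamma bs/2$ with probability at least $1-e^{-cN'}$.

Suppose also that $\|W\|\le3$. By (4.4), replacing $v$ by $f$ changes $\bar Q$ by at most $72\Lambda^2s/\sqrt N\le\gamma bs/4$. Now $F(p'+Wf)=\Psi'(p+su)$ and $\mathbb E_ua=0$. So (3.2) and the Cauchy–Schwarz inequality yield
$$\frac{\gamma bs}4\le\frac sN\big\langle J'WPJ,\ J_s\Psi'(p)\big\rangle_F\le6\Lambda s\sqrt{\beta(\Psi';p,s)}.$$
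This is the claimed bound. ∎

*Proof of Theorem 3.2.* Let $\Lambda=6^d$. When all $\|W_i\|\le3$, both $\Phi$ and $G$ are $\Lambda$-Lipschitz. We include these norm bounds in the good event defined below.

Apply Lemmas 4.2 and 4.4 one block at a time, conditioning on the earlier matrices. This gives a constant $b_0=b_0(d,\varepsilon)>0$ such that, for any fixed $x$ and $s>0$, with probability at least $1-Ce^{-cN}$,
$$\beta(\Phi;W_1x,s)\ge b_0,\qquad\|G(x)-G(x_*)\|\ge4^{-d}\|x-x_*\|. \tag{4.5}$$
In the rest of the proof, $C_\delta$ and $c_\delta$ may depend also on $\delta$. The constants $C_0,\dots,C_3$ do not.

*A finite set of states.* Let $X_t$ be the set of points of $L_t$ within distance $8r_t$ of $x_*$. A volume comparison gives $|X_t|\le(40/\delta)^k$.

Consider $t<T$, $r=r_t$, and $x\in X_t$ with $\|x-x_*\|\le r$. Define $w$ and $\Pi$ from $x$ as in the algorithm. Write $x_*=x+\alpha_*w+v_*$, with $v_*\perp w$ and $|\alpha_*|,\|v_*\|\le r$. Choose a pair $(\alpha,s)$ from the algorithm's grid with
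$$|\alpha-\alpha_*|\le\delta r,\qquad\big|s-\|v_*\|\big|\le\delta r.$$
Let $\bar x=x+\alpha w$. Let $v$ be $v_*$ rescaled to length $s$, or any vector of length $s$ orthogonal to $w$ if $v_*=0$. Then
$$\bar x\in\operatorname{span}(w),\qquad v\perp w,\qquad\|\bar x+v-x_*\|\le2\delta r. \tag{4.6}$$
These choices depend on $(t,x,x_*)$ and not on any random quantity.

For this choice, let $J=J_s\Phi(W_1\bar x)$, $\beta=\beta(\Phi;W_1\bar x,s)$ and $z=G(x_*)-G(\bar x)$. Let $\hat J$ be formed at $(\bar x,s)$ from the samples of round $t$.

*The good event.* We require the following for every such $(t,x)$.

(i) $\beta\ge b_0$, and $\big\|\Pi W_1^\top J^\top\big(G(\bar x+v)-G(\bar x)\big)-\beta v\big\|\le\delta r$.

(ii) $\|(\hat J-J)^\top z\|\le\delta\|z\|$.

(iii) $|\langle Aa,Aa'\rangle-\langle a,a'\rangle|\le\delta\|a\|\|a'\|$ for all $a,a'\in\operatorname{range}(\hat JW_1)+\operatorname{span}(z)$.

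(iv) $\|W_1^\top\hat J^\top A^\top\xi\|\le C_\delta\sqrt K$.

For every $t\le T$ and $x'\in X_t$, writing $z'=G(x_*)-G(x')$, we also require

(v) $C_0^{-1}\|x'-x_*\|\le\|Az'\|\le C_0\|x'-x_*\|$, and

(vi) $|\langle\xi,Az'\rangle|\le C_\delta\sqrt K\,\|Az'\|$.

The first part of (i) is (4.5). For the second part, condition on $W_1w$ and $W_2,\dots,W_d$. This fixes $\Phi$, $W_1\bar x$ and $J$, while $W_1$ remains Gaussian on $w^\perp$. Apply Lemma 4.3 with $q=c_\delta N$ to each $a$ in a $\frac12$-net of the unit sphere of $w^\perp$. The failure probability is at most $5^ke^{-c_\delta N}$.

Given the $W_i$, the vector $\hat J^\top z$ is an average of $B$ independent vectors with mean $J^\top z$ and norm at most $\Lambda\|z\|$. Its expected deviation is at most $\Lambda\|z\|/\sqrt B$. By the bounded differences inequality, (ii) fails with probability at most $Ce^{-c_\delta B}$.

The subspace in (iii) has dimension at most $k+1$ and is independent of $A$. So (iii) fails with probability at most $C^ke^{-c_\delta m}$, and it is automatic when $A=I$. Condition (v) follows from (4.5), the Lipschitz bound on $G$, and concentration of $\|Az'\|$. It fails with probability at most $Ce^{-cN}$, plus $Ce^{-cm}$ when $A$ is Gaussian.

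Finally, condition on everything except $\xi$. Under (iii), $\|A\hat JW_1\|\le6\Lambda$. Conditions (iv) and (vi) are then Gaussian tail bounds in dimensions $k$ and 1. Their failure probabilities are at most $e^{-C'K}$, where $C'$ can be made as large as we wish by increasing $C_\delta$.

There are at most $(T+1)(40/\delta)^k$ states. If the constant in the theorem is large enough in terms of $\delta$, a union bound shows that all the conditions hold with probability at least $1-\zeta$. None of them involves $\eta$. We work on this event, and set
$$\nu=\|\eta\|+C_\delta\sigma\sqrt K.$$

*One round.* Suppose $\|x_t-x_*\|\le r=r_t$, so that $x_t\in X_t$. Consider the pair $(\alpha,s)$ chosen above for $x=x_t$. The algorithm computes
$$h=\Pi W_1^\top\Big[J^\top z+(\hat J-J)^\top z+\hat J^\top(A^\top A-I)z+\hat J^\top A^\top(\eta+\sigma\xi)\Big].$$
By (4.6), $\|z\|\le2\Lambda r$, and $z$ differs from $G(\bar x+v)-G(\bar x)$ by at most $2\Lambda\delta r$. Applying (i)–(iv) to the four terms gives
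$$\|h-\beta v\|\le C_1(\delta r+\nu).$$
Since $\|v\|=s$, we have $\big\|sh/\|h\|-v\big\|\le2\|h-\beta v\|/\beta$. Rounding to $L_{t+1}$ moves a point by at most $\delta r$. Using (4.6) and $\beta\ge b_0$, the resulting candidate $x^\circ$ satisfies
$$\|x^\circ-x_*\|\le C_2(\delta r+\nu).$$

Every candidate lies within $3r$ of $x_t$, and hence in $X_{t+1}$. Let $z^\circ=G(x_*)-G(x^\circ)$ and $z'=G(x_*)-G(x_{t+1})$. The selection rule says that
$$\|Az'+\eta+\sigma\xi\|^2\le\|Az^\circ+\eta+\sigma\xi\|^2.$$
Expanding both sides and using (vi), we get
$$\|Az'\|^2-2\nu\|Az'\|\le\|Az^\circ\|^2+2\nu\|Az^\circ\|.$$
Thus $\|Az'\|\le\|Az^\circ\|+2\nu$, and (v) gives
$$\|x_{t+1}-x_*\|\le C_3(\delta r_t+\nu). \tag{4.7}$$

*Iteration.* Fix $\delta\le1/(4C_3)$. Let $t_0$ be the first $t<T$ with $\nu>\delta r_t$, and let $t_0=T$ if there is none. By (4.7) and induction, $\|x_t-x_*\|\le r_t$ for all $t\le t_0$. If $t_0=T$, the theorem follows. Otherwise, each later round moves the iterate by at most $3r_t$, so
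$$\|x_T-x_*\|\le r_{t_0}+\sum_{t\ge t_0}3r_t\le7r_{t_0}\le7\nu/\delta.$$
This completes the proof. ∎

Derivatives of $\Phi$ are not essential. The proof needs only that $\hat J$ has bounded norm, satisfies (ii), and is independent of $(A,\xi)$. By (3.2), one may instead average the matrices $(N/s)\big(\Phi(p+su_j)-\Phi(p)\big)u_j^\top$ with $p=W_1\bar x$. Their Frobenius norms are at most $N\Lambda\|u_j\|^2$, so $O(N^2K)$ samples suffice by the vector Bernstein inequality.

## 5. Comment on the Role of Randomness

Theorem 3.2 uses random matrices, and Theorem 3.4 uses a random latent vector. With neither, no constant distortion above 1 is small enough. The following example adapts the logarithmic spiral of John (1961).

**Proposition 5.1.** *For every $D>1$ there are $c_D>0$ and maps $G_\theta:\mathbb R^k\to\mathbb R^{k+1}$ of distortion at most $D$, indexed by unit vectors $\theta$, with the following property. Let $\theta$ be uniform. An algorithm that is given $G_\theta(\theta)$ and makes $M$ value or Jacobian queries finds a point within distance $1/2$ of $\theta$ with probability at most $2(M+1)e^{-c_Dk}$.*

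*Proof.* Fix $\kappa\in(0,1/4)$ and let $\tau=e^{-\pi/(2\kappa)}$. For $x\ne0$, write $t=\langle x,\theta\rangle$ and define
$$\varphi=\kappa\log\max\Big(1,\frac{|t|}{\tau\|x\|}\Big),\qquad H_\theta(x)=\big(x+t(\cos\varphi-1)\theta,\ t\sin\varphi\big).$$
Set $H_\theta(0)=0$. For two points $x,x'$,
$$\|H_\theta(x)-H_\theta(x')\|^2=\|x-x'\|^2+2tt'\big(1-\cos(\varphi-\varphi')\big).$$
The last term vanishes if $tt'=0$. Otherwise, the inequality $\sqrt{ab}\,|\log(a/b)|\le|a-b|$ gives
$$\sqrt{|tt'|}\,|\varphi-\varphi'|\le\kappa\Big(\big||t|-|t'|\big|+\big|\|x\|-\|x'\|\big|\Big)\le2\kappa\|x-x'\|.$$
So the last term is at most $4\kappa^2\|x-x'\|^2$ in absolute value. For small $\kappa$, the map $G_\theta=H_\theta/\sqrt{1-4\kappa^2}$ has distortion at most $D$.

The target $H_\theta(\theta)=(0,1)$ does not depend on $\theta$. Outside the cone $|t|\ge\tau\|x\|$, the map $H_\theta$ agrees locally with $x\mapsto(x,0)$. A query at the origin, where there is no Jacobian, reveals nothing.

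Run the algorithm against this linear map, scaled in the same way. Its queries and output are then independent of $\theta$, and each nonzero one lies in the cone with probability at most $2e^{-k\tau^2/2}$. If none does, the run against $G_\theta$ is identical, and the output is at distance at least $\sqrt{1-\tau^2}>1/2$ from $\theta$. ∎

## 6. Discussion

We have identified the amount of distortion that efficient, noise-tolerant inversion can withstand when the nonlinear maps receive random inputs. Below 2, every Gaussian smoothing of a map retains a linear part. With a Gaussian matrix in front of each block, following these linear parts from coarse to fine scales recovers the latent vector at the optimal rate. At distortion 2, the problem contains tensor PCA.

The results have several limits. The lower bound at 2 is conditional on the tensor PCA conjecture and uses observation noise, and we have not proved a matching bound for noiseless observations. The constants in Theorem 3.2 grow rapidly with the number of blocks. We do not claim that $\sqrt2$ is sharp for blocks that begin with a ReLU. Finally, apart from selection from a finite list, the blocks may not depend on the Gaussian matrices, so Theorem 3.2 does not cover end-to-end training.

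Theorem 3.4 does apply to any trained generator of distortion below 2, but it gives only partial recovery. We leave open whether such a generator can be inverted to arbitrary accuracy, in polynomial time, on most of its own samples. The obstacle is that the error left by the first step is a function of $x_*$ and need not look Gaussian to the generator.
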